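# How Many Draws per Subject? Minimax Theory for Nonlinear Mediation Analysis of Sampled Random Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods extend mediation analysis to mediators that are probability distributions or compositions. In practice such a mediator is seen only through $m$ draws for each of $n$ subjects, and the resulting error confounds the direct and indirect pathways. We determine the minimax risk, jointly in $n$ and $m$, of the natural effects and of the underlying regression, for linear and Gaussian kernels on mean embeddings and on Wasserstein space. For mean embeddings we find the exact order of the number of draws needed to retain the full-observation rate. In distribution regression it is smaller than the classical sufficient number by a factor of $n\log n$. Under a range condition used in mediation analysis, order $\log n/\log\log n$ draws are necessary and sufficient for root-$n$ estimation with the Gaussian kernel. With Wasserstein kernels every method needs polynomially many draws, and we identify the exponent. A closed-form estimator attains the upper bounds and supports global tests without resampling.

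## 1 Introduction

Mediation analysis splits the effect of an exposure into a natural indirect effect (NIE), carried by a mediator, and a natural direct effect (NDE). The mediator is increasingly a random object, such as a subject's distribution of physical activity or a microbiome composition. Zhang et al. (2022) treat density-valued mediators in a linear model. The Random Object Mediation Analysis (ROMA) framework of Tan, Li and Xue (2026) allows nonlinear pathways through an additive reproducing kernel Hilbert space (RKHS).

The theory of ROMA takes each object as observed. Its simulations replace each distribution by the empirical measure of $m$ draws, as applications must. This replacement is not harmless. Error in a mediator biases both effects, and the bias persists as the number of subjects grows (le Cessie et al., 2012; Valeri, Lin and VanderWeele, 2014). We ask how many draws are needed, by any method, for nonlinear mediation analysis to work as well as it does with fully observed objects.

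The closest results concern two-stage sampled distribution regression. Szabó et al. (2016) showed that plug-in kernel ridge regression attains the minimax rate of Caponnetto and De Vito (2007) once $m$ exceeds a superlinear power of $n$, times $\log n$. Fang, Guo and Zhou (2020) removed the logarithm. Bachoc et al. (2023) sharpened the analysis of the same estimator, and Kim and Kim (2026) give bounds for a semi-supervised version. These are upper bounds, and we know of no lower bound for this problem that involves $m$. Joint minimax rates are known for other targets, including binomial mixing distributions (Vinayak et al., 2019) and Wasserstein barycenters and quantile covariances (arXiv:2612.35086).

We show that sampling acts through a single number $\epsilon_{n,m}$, the smallest eigenvalue of the covariance operator that the data can resolve. Let $\eta$ and $\zeta$ be the source exponents of the outcome regression and the propensity score, and let $\alpha$ be the eigenvalue decay exponent. Put
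$$\theta=2\eta+2\zeta+1,\qquad d_\alpha=\alpha(2\eta+1)+1 .$$
The minimax risk of either natural effect has order
$$n^{-1/2}+\epsilon_{n,m}^{\theta/2},\qquad \epsilon_{n,m}=(nm)^{-1/(2\eta+2)}+b,$$
where $b$ depends on the kernel and the geometry. Table 1 lists the consequences.

**Table 1.** Draws per subject for the full-observation rate. Here $\beta$ is the smoothness of the quantile functions, and $\beta=1/2$ means no restriction.

| Method | Embedding | Target | Order of $m$ | Necessary for every method |
|---|---|---|---|---|
| Szabó et al. (2016) | mean | regression | $n^{1+(\alpha-1)/d_\alpha}\log n$ | no |
| Ours | mean | regression | $n^{(\alpha-1)/d_\alpha}$ | yes |
| Ours | mean | effects, $\zeta<1/2$ | $n^{(1-2\zeta)/\theta}$ | yes |
| Ours | mean, Gaussian kernel | effects, $\zeta=1/2$ | $\log n/\log\log n$ | yes |
| Ours | Wasserstein | regression | $n^{\max(\alpha-1,\,\alpha/\beta)/d_\alpha}$ | up to logarithms |
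| Ours | Wasserstein | effects | $n^{\max(1-2\zeta,\,1/\beta)/\theta}$ | up to logarithms |

Our contributions are the following.

- **Minimax rates in both sample sizes.** Theorem 2 bounds the risk of the NDE, the NIE and the regression from above and below, with Hilbert-valued outcomes. It settles the order of the bag size in distribution regression for linear and Gaussian kernels on mean embeddings.
- **An estimator that goes beyond plug-in.** Theorem 1 holds for any bounded kernel. Proposition 2 shows that no tuning of the plug-in estimator reaches our threshold, already for the linear kernel.
- **A separation between geometries.** For the same univariate data, the Gaussian kernel on distribution functions can require only $\log n/\log\log n$ draws. On quantile functions it requires a power of $n$.
- **Inference with few draws.** When $\zeta>0$ and the sampling term is $o(n^{-1/2})$, our estimators have the influence functions of the fully observed problem (Theorem 3).

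Section 2 sets up the model, Section 3 constructs the estimator, and Section 4 states the results. Section 5 concludes. Proofs are in the Supplementary Material below.

## 2 Causal Framework and Identification

### 2.1 Sampled Mediators and Causal Estimands

Let $X\in\{-1,1\}$ be the exposure. The mediator $M$ is a random element of a set $\Omega_M$ of probability measures on a standard Borel space. The outcome is embedded as $V$ in a separable Hilbert space $\mathcal H\ne\{0\}$, with $\|V\|\le1$. Given $(X,M,V)$, the draws $S_1,\dots,S_m$ are independent with law $M$, where $m\ge2$. We observe $n\ge3$ independent copies of $(X,V,S_1,\dots,S_m)$.

As in ROMA, the regression is additive:
$$f(x,\mu)=\mathbb E[V\mid X=x,M=\mu]=\gamma(x)+\Psi(\mu).$$
Under the usual no-confounding conditions, the mediation formula (Pearl, 2001) gives
$$\mathrm{NDE}=\gamma(1)-\gamma(-1),\qquad \mathrm{NIE}=\mathrm{TE}-\mathrm{NDE},$$
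where $\mathrm{TE}=\mathbb E[V\mid X=1]-\mathbb E[V\mid X=-1]$. We take these expressions as the estimands.

### 2.2 Kernels and Model Classes

We consider two embeddings $u$ of $\Omega_M$ into the unit ball of a separable Hilbert space.

**Example 1 (Mean embeddings).** Let $\Omega_M$ contain all probability measures, and let $u(\mu)=\int\phi\,d\mu$ for a nonconstant measurable $\phi$ with $\|\phi\|\le1$. This covers kernel mean embeddings and compositions observed through multinomial counts. With $\phi(s)=1_{[s,1]}$, it covers distribution functions in $L^2[0,1]$.

**Example 2 (Wasserstein space).** Let $u(\mu)=q_\mu\in L^2[0,1]$ be the quantile function of a distribution on $[0,1]$. We take $\Omega_M$ to be either all such distributions, in which case we set $\beta=1/2$, or the Hölder class $\{\mu:\|q_\mu-\mathrm{id}\|_{C^\beta}\le B\}$ with $\beta\ge1$.

The mediator kernel $\kappa(\mu,\mu')$ is either linear, $\langle u(\mu),u(\mu')\rangle$, or Gaussian, $\exp\{-\gamma_G\|u(\mu)-u(\mu')\|^2\}$ with fixed $\gamma_G>0$. Let $L$ be the integral operator of the additive kernel $1+xx'+\kappa(\mu,\mu')$ on $L^2(P_{X,M})$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. It also acts on $\mathcal H$-valued functions. Write $\pi(M)=\mathbb E[X\mid M]$.

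Fix $c_0\in(0,1/2]$, $\eta\in(0,1/2]$, $\zeta\in[0,1/2]$, $\alpha>1$ and $B\ge3^\alpha$.

**Assumption 1.** $|\pi(M)|\le1-c_0$.

**Assumption 2.** $f=L^{\eta+1/2}g$ and $\pi=L^\zeta g'$, with $\|g\|_{L^2}\le B$ and $\|g'\|_{L^2}\le B$.

**Assumption 3.** $\lambda_j\le Bj^{-\alpha}$ for all $j$.

The condition on $f$ and Assumption 3 are those of Caponnetto and De Vito (2007). They correspond to Assumptions 10 and 12 of Tan, Li and Xue (2026). The condition on $\pi$ is void when $\zeta=0$. When $\zeta=1/2$ and the RKHS is dense in $L^2$, it quantifies the inclusion $\mathrm{ran}(\Sigma_{MX})\subset\mathrm{ran}(\Sigma_{MM})$ in their Assumption 6.

Let $\mathcal P$ be the class of laws satisfying Assumptions 1 and 2, and let $\mathcal P_\alpha$ be the subclass that also satisfies Assumption 3. Define
$$\mathcal R^{\rm NDE}_{n,m}=\inf_{\hat t}\sup_{\mathcal P}\mathbb E\|\hat t-\mathrm{NDE}\|,\qquad 
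\mathcal R^{f}_{n,m}=\inf_{\hat f}\sup_{\mathcal P_\alpha}\mathbb E\|\hat f-f\|_{L^2(P_{X,M})},$$
and define $\mathcal R^{\rm NIE}_{n,m}$ like $\mathcal R^{\rm NDE}_{n,m}$. Constants $c,C>0$ depend only on the kernel and the fixed parameters, and may change from line to line.

## 3 Estimation

### 3.1 Surrogate Features

Let $\tau$ be a feature map of $\kappa$ into a separable Hilbert space, and let $k=\lfloor m/2\rfloor$.

**Definition 1.** Let $b,v\in[0,1]$. A statistic $T$ of $k$ draws, with mean $\bar\tau(\mu)=\mathbb E_\mu T$, is a *$(b,v)$-surrogate* if $\|T\|\le C$ and, for all $\mu,\mu'\in\Omega_M$,
$$\|\bar\tau(\mu)-\tau(\mu)\|^2+|\langle\bar\tau(\mu)-\tau(\mu),\tau(\mu')\rangle|\le Cb,\qquad \mathbb E_\mu\|T-\bar\tau(\mu)\|^2\le Cv .$$

We first estimate the embedding from $l$ draws, using a parameter $\Lambda'\ge1$. In Example 1, let $\hat u_{l,\Lambda'}$ be the average of the $\phi(S_j)$. In Example 2, put
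$$p_j(t)=\binom{l-1}{j-1}t^{j-1}(1-t)^{l-j},\qquad \tilde q=\sum_{j=1}^lS_{(j)}p_j,\qquad \mathcal D=l\sum_{j=1}^lp_j\otimes p_j,$$
where $(y\otimes z)w=\langle z,w\rangle y$. Let $\Pi$ project onto polynomials of degree at most $J=\lfloor\min(\sqrt{l\Lambda'},l)/2\rfloor$, and set $\hat u_{l,\Lambda'}=\mathcal D^{-1}\Pi\tilde q$. Up to normalization, its Legendre coefficients are the sample L-moments of Hosking (1990).

Take $\Lambda=0$ in Example 1, and any $\Lambda\in[0,(\log m)/8]$ in Example 2. For the linear kernel, let $T=\hat u_{k,1+\Lambda}$. The Gaussian kernel has the tensor feature map
$$\tau=\sum_{i,j\ge0}c_{ij}\|u\|^{2i}u^{\otimes j},\qquad c_{ij}=\frac{(-\gamma_G)^i}{i!}\sqrt{\frac{(2\gamma_G)^j}{j!}} .\tag{1}$$
To form $T$, keep the constant term and discard the terms of degree $d=2i+j>k$. For each remaining term, split the draws into $d$ groups of size $\lfloor k/d\rfloor$. Replace the $d$ copies of $u$ by the resulting independent copies of $\hat u_{\lfloor k/d\rfloor,1+\Lambda/d}$. In Example 2, for either kernel, finally project $T$ onto a ball of large fixed radius.

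**Proposition 1.** *The statistic $T$ is a $(b,v)$-surrogate with the following values.*

1. *In Example 1, $v=1/m$. Moreover $b=0$ for the linear kernel and $b=e^{-cm\log m}$ for the Gaussian kernel.*
2. *In Example 2, $v=e^{2\Lambda}m^{-\min(\beta,1)}$ and $b=\{m(1+\Lambda)\}^{-\beta}$ for both kernels.*

### 3.2 Closed-Form Estimation

Compute $T_i$ and $T_i'$ from two disjoint sets of $k$ draws of subject $i$. Put
$$Z_i=(1,X_i,T_i),\qquad Z_i'=(1,X_i,T_i'),\qquad Z_i^\circ=(Z_i+Z_i')/2 .$$
With $\mathbb E_n$ the empirical mean, define
$$\hat\Sigma=\tfrac12\mathbb E_n[Z\otimes Z'+Z'\otimes Z],\qquad \hat\Theta_\epsilon=\mathbb E_n[V\otimes Z^\circ]\,(\hat\Sigma+\epsilon)^{-1}.$$
An inverse that does not exist is replaced by zero. With $a=(0,2,0)$, the estimators are
$$\hat f(x,\mu)=\hat\Theta_\epsilon(1,x,\bar\tau(\mu)),\qquad \widehat{\rm NDE}=(2\hat\Theta_\epsilon-\hat\Theta_{2\epsilon})a,$$
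projected onto the balls of radius 1 and 2 respectively. We set $\widehat{\rm NIE}=\widehat{\rm TE}-\widehat{\rm NDE}$, where $\widehat{\rm TE}$ is the difference of group means, with an empty group having mean zero. Each $\hat\Theta_\epsilon$ requires solving one linear system of size $2n$.

Using one replicate as an instrument for another is classical (Fuller, 1987). Related within-subject splitting appears in Zhou, Yao and Zhang (2023) and in arXiv:2612.09269. Combining two penalties plays the role of twicing (Newey, Hsieh and Robins, 2004): it makes the bias a product of two approximation errors.

## 4 Asymptotic Properties

### 4.1 Convergence Rates

**Theorem 1.** *Let $\kappa\le1$ be any kernel with a $(b,v)$-surrogate. Suppose that $b\le\epsilon\le1$ and that $\varrho:=(\epsilon+v)/(n\epsilon^2)\le c/\log n$ for a small enough $c$. Then*
$$\sup_{\mathcal P}\mathbb E\|\widehat{\rm NDE}-\mathrm{NDE}\|\le C\Big\{n^{-1/2}+\epsilon^{\zeta}\Big(\epsilon^{\eta+1/2}+\sqrt{\tfrac{v}{n\epsilon}}\Big)\Big\},$$
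*the same bound holds for the NIE, and*
$$\sup_{\mathcal P_\alpha}\mathbb E\|\hat f-f\|_{L^2}\le C\Big\{(n\epsilon^{1/\alpha})^{-1/2}+\epsilon^{\eta+1/2}+\sqrt{\tfrac{v}{n\epsilon}}\Big\}.$$

The variance $v$ enters only through $v/n$, so the noise within subjects is averaged across subjects. We choose
$$\epsilon=\max\{\epsilon_0,\ (v/n)^{1/(2\eta+2)},\ b\},\tag{2}$$
with $\epsilon_0=n^{-1/(2\eta+1)}$ for the effects and $\epsilon_0=n^{-\alpha/d_\alpha}$ for the regression. This choice does not use $\zeta$.

### 4.2 Minimax Optimality

Let $r_n=n^{-\alpha(\eta+1/2)/d_\alpha}$. Whenever we claim $r_n$ as a lower bound, we assume that some law in $\mathcal P_\alpha$ has $\lambda_j\asymp j^{-\alpha}$, as ROMA does.

**Theorem 2.** *Let $\epsilon_{n,m}=(nm)^{-1/(2\eta+2)}+b$. The relations*
$$\mathcal R^{\rm NDE}_{n,m},\ \mathcal R^{\rm NIE}_{n,m}\ \asymp\ n^{-1/2}+\epsilon_{n,m}^{\,\eta+\zeta+1/2},\qquad \mathcal R^f_{n,m}\ \asymp\ r_n+\epsilon_{n,m}^{\,\eta+1/2}$$
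*hold in the following sense.*

1. *In Example 1 with the linear kernel, they hold for all $n,m$ with $b=0$.*
2. *In Example 1 with the Gaussian kernel, for all $n,m$, the upper bounds hold with $b=e^{-cm\log m}$ and the lower bounds with $b=e^{-Cm\log m}$.*
3. *In Example 2 with either kernel, for all $n,m$, the upper bounds hold with $b=m^{-\beta}$ and the lower bounds with $b=m^{-\beta}\min(m,\log n)^{-C}$.*
4. *In Example 2 with either kernel and $\beta\ge1$, let $\log m/\log n\to s\in(0,\infty)$ with $s\ne1/\{\beta(2\eta+2)-1\}$. Then both bounds hold with $b=(m\log n)^{-\beta}$.*

Comparing the two terms of each rate gives Table 1. In particular, we obtain the following.

**Corollary 1.** *In Example 1, $\mathcal R^f_{n,m}=O(r_n)$ if and only if $m\gtrsim n^{(\alpha-1)/d_\alpha}$. For $\zeta<1/2$, the effects are uniformly root-$n$ estimable if and only if $m\gtrsim n^{(1-2\zeta)/\theta}$. For $\zeta=1/2$, two draws suffice with the linear kernel. With the Gaussian kernel, $C\log n/\log\log n$ draws then suffice and $c\log n/\log\log n$ do not.*

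On the unrestricted Wasserstein space the exponent for the effects is $2/\theta$, which lies between $2/3$ and $2$. The gain from $m$ to $m\log n$ in part 4 parallels the one found by Vinayak et al. (2019) for binomial mixtures.

The plug-in estimator is ridge regression of $V_i$ on $(1,X_i,\tau(\hat M_i))$, where $\hat M_i$ is the empirical measure.

**Proposition 2.** *In Example 1 with the linear kernel, let $nm^{-(2\eta+1)}\to\infty$. There are laws in $\mathcal P_\alpha$ under which, with probability tending to one, the plug-in estimator has $L^2$ error at least $cm^{-(\eta+1/2)}$ for every nonnegative penalty.*

Plug-in therefore needs $m\gtrsim n^{\alpha/d_\alpha}$, which exceeds our threshold by the factor $n^{1/d_\alpha}$.

**Remark 1.** Deleting the coordinates $(1,X)$ gives the setting of Szabó et al. (2016), whose exponents $(b,c)$ are our $(\alpha,2\eta+1)$. The upper bound for $f$ has the same proof. The lower bound follows by taking $\rho=0$ and $K=(\kappa(\mu_i,\mu_j))$ in Lemma S1. For the linear kernel this uses two linearly independent values of $\phi$.

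### 4.3 Asymptotic Normality and Global Tests

Let $W=V-f(X,M)$, $\omega=2\{X-\pi(M)\}/\mathbb E[1-\pi(M)^2]$ and $P_x=P(X=x)$. Define
$$\varphi_{\rm NDE}=\omega W,\qquad \varphi_{\rm NIE}=X\{V-\mathbb E[V\mid X]\}/P_X-\omega W .$$
The first is the influence function of Robinson (1988) for a fully observed mediator.

We estimate $\omega_i$ by $\langle Z_i^\circ,(\hat\Sigma+\epsilon)^{-1}a\rangle$, and $W_i$ by the projection of $V_i-\hat\Theta_\epsilon Z_i^\circ$ onto the ball of radius 2. The remaining quantities are estimated by group means and frequencies. For either effect, this gives estimates $\hat\varphi_i$ and a covariance operator $\hat\Gamma=\mathbb E_n[\hat\varphi\otimes\hat\varphi]$.

**Theorem 3.** *Fix a law in $\mathcal P$ with $\zeta>0$, and let $m=m_n$. Choose $\epsilon$ by (2) and suppose that $n\epsilon^\theta\to0$. For $t\in\{\mathrm{NDE},\mathrm{NIE}\}$,*
$$\hat t-t=\mathbb E_n\varphi_t+o_P(n^{-1/2}),\qquad \sqrt n(\hat t-t)\Rightarrow\mathcal N(0,\Gamma),\qquad \Gamma=\mathbb E[\varphi_t\otimes\varphi_t],$$
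*and $\hat\Gamma\to\Gamma$ in trace norm, in probability. If $\Gamma\ne0$ and $\hat c_q$ is the $(1-q)$ quantile of $\sum_j\lambda_j(\hat\Gamma)\chi^2_{1,j}$, then $P(n\|\hat t-t\|^2\le\hat c_q)\to1-q$.*

This yields confidence balls and global tests with the weighted chi-square calibration used by ROMA. For the Gaussian kernel in Example 1 with $\zeta=1/2$, the hypothesis holds once $m\ge C\log n/\log\log n$.

## 5 Conclusion

The cost of sampling a random object is governed by the total number of draws and by how accurately the kernel can be estimated without bias. The second part is negligible for mean embeddings and polynomial in Wasserstein space. Since each embedding defines its own model, this cost should inform the choice of embedding.

Our results assume a binary exposure, a fully observed outcome embedding, and a known $\eta\le1/2$. In Wasserstein space a logarithmic gap remains outside part 4 of Theorem 2, in particular for $\beta=1/2$.

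## Supplementary Material

### S1 Proof of Proposition 1

*Base estimators.* In Example 1, $\hat u=\hat u_{l,\Lambda'}$ is unbiased, has norm at most 1 and has variance at most $1/l$. There we put $\Pi=I$.

In Example 2, write $S_j=q(U_j)$ with $U_j$ uniform. Since $U_{(j)}$ has density $lp_j$, we have $\mathbb E\tilde q=\mathcal Dq$. The Legendre polynomial of degree $j<l$ is an eigenfunction of $\mathcal D$ with eigenvalue $\prod_{i=1}^j(l-i)/(l+i)$ (Derriennic, 1981). For $j\le J$ this is at least $e^{-4J^2/l}\ge e^{-\Lambda'}$. Hence
$$\mathbb E\hat u=\Pi q,\qquad \|\hat u\|\le e^{\Lambda'}.$$

Let $\hat q$ be the empirical quantile function, and let $\Delta_l$ be the Kolmogorov–Smirnov statistic of the $U_j$. We always have $\|\hat q-q\|^2\le\|\hat q-q\|_{L^1}\le\Delta_l$, and $\|\hat q-q\|\le C\Delta_l$ when $q$ is Lipschitz. The linear map $\hat q\mapsto\tilde q$ is an $L^2$ contraction by Jensen's inequality. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives, for $p\ge2$,
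$$(\mathbb E\|\hat u-\mathbb E\hat u\|^p)^{1/p}\le C_p\,e^{\Lambda'}l^{-\min(\beta,1)/2}.\tag{S1}$$

Jackson's theorem (DeVore and Lorentz, 1993, Chapter 7) gives $\|q-\Pi q\|\le C(J+1)^{-\beta}$. For $\beta=1/2$ we use its $L^2$ form and the bound $\int\{q(t+h)-q(t)\}^2dt\le h$. As $\Pi$ is an orthogonal projection, any two embedded objects $u,u'$ satisfy
$$|\langle u-\Pi u,u'\rangle|=|\langle u-\Pi u,u'-\Pi u'\rangle|\le C\min(l\Lambda',l^2)^{-\beta}.\tag{S2}$$
These bounds give the bias and variance claims for the linear kernel.

*Gaussian kernel.* Since $i!\ge2^{-i}\sqrt{(2i)!}$ and $(2i)!\,j!\ge2^{-d}d!$, we have $\sum_{2i+j=d}|c_{ij}|\le C^d/\sqrt{d!}$. The discarded terms of (1) thus have total norm at most $Ce^{-cm\log m}$.

By independence, a retained monomial has mean $\|\Pi u\|^{2i}(\Pi u)^{\otimes j}$, which is exact in Example 1. In Example 2, the right side of (S2) at degree $d$ is at most $Cd^{2\beta}b$. The mean is then within $Cd^{1+\beta}\sqrt b$ of its target. Its inner product with $\tau(\mu')$ is a bounded multiple of $\|\Pi u\|^{2i}\langle\Pi u,u'\rangle^j$, so by (S2) it is within $Cd^{1+2\beta}b$ of its target.

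Replacing one factor at a time shows that the centered monomial has $L^p$ norm at most $C_pd^{3/2}e^d\sqrt v$. This holds for $p=2$ in Example 1, and for all $p\ge2$ in Example 2 by (S1). All these bounds are summable against $C^d/\sqrt{d!}$.

*Boundedness.* In Example 1, $T$ is already bounded. In Example 2, its mean $\bar\tau$ before projection is bounded, and we take the radius to be at least $\sup\|\bar\tau\|+1$. Projection does not increase the variance. It moves the mean by at most $\mathbb E\|T-\bar\tau\|^p\le C_pm^{-p/8}$, which is at most $Cb$ for $p=16\beta$. ∎

### S2 Proof of Theorem 1

Put $\bar Z=(1,X,\bar\tau(M))$ and define
$$\bar\Sigma=\mathbb E[\bar Z\otimes\bar Z]=\mathbb E\hat\Sigma,\qquad R=(\bar\Sigma+\epsilon)^{-1},\qquad \hat R=(\hat\Sigma+\epsilon)^{-1},\qquad \Theta_\epsilon=\mathbb E[V\otimes\bar Z]R .$$
Let $\bar L$ be the integral operator of the kernel with feature map $\bar Z$, and let $D_\epsilon=\epsilon(\bar L+\epsilon)^{-1}$.

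*Step 1: bias.* By Definition 1, the kernels of $L$ and $\bar L$ differ by at most $Cb$, so $\|L-\bar L\|\le C\epsilon$. For $t\in[0,1]$,
$$\|D_\epsilon L^t\|\le\|D_\epsilon(L+\epsilon)\|\,\|(L+\epsilon)^{-1}L^t\|\le C\epsilon^t.\tag{S3}$$
The function $X$ has RKHS norm at most 1, so it is $L^{1/2}$ applied to a function of norm at most 1. Hence $\omega=L^\zeta g''$ with $\|g''\|\le C$.

Since $\mathbb E[\omega\mid M]=0$ and $\mathbb E[\omega X]=2$, we have $\mathbb E[\omega f]=\mathrm{NDE}$ and $\mathbb E[\omega\bar Z]=a$. Also $\Theta_\epsilon\bar Z=f-D_\epsilon f$ and $2D_\epsilon-D_{2\epsilon}=D_{2\epsilon}D_\epsilon$. Therefore
$$\|(2\Theta_\epsilon-\Theta_{2\epsilon})a-\mathrm{NDE}\|=\|\mathbb E[(D_{2\epsilon}\omega)(D_\epsilon f)]\|\le C\epsilon^{\zeta+\eta+1/2}.\tag{S4}$$

Let $w=Ra$ and $\hat w=\hat Ra$. From $L+\epsilon\preceq C(\bar L+\epsilon)$ we obtain
$$\|w\|\le\|(\bar L+\epsilon)^{-1/2}\omega\|\le C\epsilon^{\zeta-1/2},\qquad \|\Theta_\epsilon\|_{HS}\le\|(\bar L+\epsilon)^{-1/2}f\|\le C .$$
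Because $\langle\bar Z,w\rangle=\omega-D_\epsilon\omega$,
$$\mathbb E(\langle Z,w\rangle-\omega)^2\le C(\epsilon^{2\zeta}+v\epsilon^{2\zeta-1}),\qquad \vartheta^2:=\mathbb E\langle Z,w\rangle^2\le C(1+v\epsilon^{2\zeta-1}).\tag{S5}$$
The residuals $e=f(X,M)-\Theta_\epsilon Z$ and $e'=f(X,M)-\Theta_\epsilon Z'$ are bounded, and $\mathbb E\|e\|^2\le C(\epsilon+v)$.

*Step 2: a good event.* We use Theorem 7.7.1 of Tropp (2015). Let $Y_i$ be independent, centered and self-adjoint, with $\|Y_i\|\le U$ and $\sum\mathbb EY_i^2\preceq\mathsf V$. Then for $t\ge\|\mathsf V\|^{1/2}+U/3$,
$$P\Big\{\lambda_{\max}\Big(\sum Y_i\Big)>t\Big\}\le\frac{4\operatorname{tr}\mathsf V}{\|\mathsf V\|}\exp\Big(-\frac{t^2/2}{\|\mathsf V\|+Ut/3}\Big).$$
The bound is dimension-free and passes to our setting by finite-rank compression.

Apply it to the summands of $R^{1/2}(\bar\Sigma-\hat\Sigma)R^{1/2}$. Since $\|R^{1/2}Z\|^2\le C/\epsilon$, we may take
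$$U=\frac{C}{n\epsilon},\qquad \mathsf V=\frac{C}{n\epsilon}R^{1/2}\,\mathbb E[Z\otimes Z]\,R^{1/2}.$$
As $\mathbb E[Z\otimes Z]\preceq\bar\Sigma+Cv$, this operator has norm at most $C\varrho$ and trace at most $C\varrho/\epsilon$. Adding a rank-one operator makes $\|\mathsf V\|\asymp\varrho$. It follows that
$$\mathcal E=\{\hat\Sigma+\epsilon\succeq(\bar\Sigma+\epsilon)/2\}$$
fails with probability at most $C\epsilon^{-1}e^{-c/\varrho}\le C/n$. The estimators are bounded, so we may work on $\mathcal E$. There the same inequality also holds for $2\epsilon$.

Let $\hat v=\mathbb E_n\|Z-Z'\|^2/4$, so that $\mathbb E\hat v\le Cv$. We have $\mathbb E_n[Z^\circ\otimes Z^\circ]\preceq\hat\Sigma+\hat v$. On $\mathcal E$, every vector $y$ therefore satisfies
$$\|R^{-1/2}\hat Ry\|\le2\|R^{1/2}y\|,\qquad \mathbb E_n\langle Z^\circ,\hat Ry\rangle^2\le(2+4\hat v/\epsilon)\|R^{1/2}y\|^2.\tag{S6}$$

*Step 3: the effects.* Direct substitution gives $\hat\Theta_\epsilon-\Theta_\epsilon=(G_1+G_2)\hat R$, where
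$$G_1=\mathbb E_n[W\otimes Z^\circ],\qquad G_2=\tfrac12(\mathbb E_n-\mathbb E)[e\otimes Z'+e'\otimes Z].$$
Also $\hat w-w=\hat Ry$ with $y=(\bar\Sigma-\hat\Sigma)w$. Computing variances of averages, we get
$$\mathbb E\|(G_1+G_2)w\|^2\le\frac{C\vartheta^2}n,\qquad \mathbb E\|R^{1/2}y\|^2\le\frac{C\vartheta^2}{n\epsilon},\qquad \mathbb E\|G_2R^{1/2}\|_{HS}^2\le\frac{C(\epsilon+v)}{n\epsilon}.$$
By (S6) and Cauchy–Schwarz, $\mathbb E1_{\mathcal E}\|G_2(\hat w-w)\|\le C\vartheta\sqrt{\varrho/n}$.

Now condition on all exposures, mediators and draws. Then $\hat w$ and $\mathcal E$ are fixed, while the $W_i$ are independent, centered and bounded. The conditional mean of $\|G_1(\hat w-w)\|$ is thus at most $C\{\mathbb E_n\langle Z^\circ,\hat Ry\rangle^2/n\}^{1/2}$. Using (S6) and Cauchy–Schwarz again,
$$\mathbb E1_{\mathcal E}\|(G_1+G_2)(\hat w-w)\|\le C\vartheta\sqrt{\varrho/n}.\tag{S7}$$
Hence $\mathbb E1_{\mathcal E}\|(\hat\Theta_\epsilon-\Theta_\epsilon)a\|\le C\vartheta/\sqrt n$, and likewise for $2\epsilon$. With (S4) and (S5), this proves the NDE bound. The NIE bound follows because $\widehat{\rm TE}$ has risk $O(n^{-1/2})$.

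*Step 4: the regression.* The bias is $\|D_\epsilon f\|\le C\epsilon^{\eta+1/2}$. On $\mathcal E$,
$$\|(\hat\Theta_\epsilon-\Theta_\epsilon)\bar\Sigma^{1/2}\|_{HS}\le2\|(G_1+G_2)R^{1/2}\|_{HS},$$
and the right side has second moment at most $C\,\mathbb E\|R^{1/2}Z\|^2/n$.

Let $\Sigma$ be the second-moment operator of $(1,X,\tau(M))$. Its nonzero eigenvalues are those of $L$. Since $\Sigma\preceq2\bar\Sigma+Cb$, we have $R\preceq C(\Sigma+\epsilon)^{-1}$. Therefore
$$\mathbb E\|R^{1/2}Z\|^2\le C\sum_j\frac{\lambda_j}{\lambda_j+\epsilon}+\frac{C(b+v)}{\epsilon}\le C(\epsilon^{-1/\alpha}+v/\epsilon).\qquad∎$$

### S3 A Lower Bound for Any Kernel

We place the mediated signal on a signed measure that the draws can hardly detect. Hiding a signal by matching moments is a standard device (Cai and Low, 2011). Here it must be compatible with additivity and with both source conditions.

Let $\mu_0,\dots,\mu_N\in\Omega_M$ have an invertible Gram matrix $K=(1+\kappa(\mu_i,\mu_j))$. Let $\sigma_0,\dots,\sigma_N$ be nonzero, with $\sum\sigma_j=0$ and $\sum|\sigma_j|=1$. Put
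$$\chi=\int\frac{(\sum_j\sigma_j\,d\mu_j^{\otimes m})^2}{\sum_j|\sigma_j|\,d\mu_j^{\otimes m}}\le1 .$$

**Lemma S1.** *Let $\psi\in\mathbb R^{N+1}$ have the signs of $\sigma$, with $1/2\le|\psi_j|\le2$, and write $1/\psi$ for its entrywise reciprocal. Suppose that, for some $\ell\in(0,1]$,*
$$\sum_j\frac{(K^{-1}\psi)_j^2}{|\sigma_j|}\le\ell^{-2},\qquad (1/\psi)^\top K^{-1}(1/\psi)\le\ell^{-1}.\tag{S8}$$
*Let $A=\min\{\ell^{\eta+1/2},(n\chi)^{-1/2}\}$. Then $\mathcal R^{\rm NDE}_{n,m}$ and $\mathcal R^{\rm NIE}_{n,m}$ are at least $c\ell^\zeta A$. Moreover, $\mathcal R^f_{n,m}\ge cA$ if $N=1$ or*
$$\max_j\|\tau(\mu_j)-\tau(\mu_0)\|^2\le(N+2)^{-\alpha}.\tag{S9}$$

*Proof.* Let $\rho=\ell^\zeta/4$ and $\pi(\mu_j)=\pi_j=\rho/\psi_j$, so that $|\pi_j|\le1/2$. Give $M$ the law
$$\nu_j\propto\frac{|\sigma_j|}{|\psi_j|(1-\pi_j^2)},$$
so that $\nu_j\asymp|\sigma_j|$. Define $F(x,\mu_j)=\psi_j-\rho x=\psi_j(1-\pi_jx)$, and note that $1/4\le|F|\le3$. Then
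$$P(X=x,M=\mu_j)\,F(x,\mu_j)=\tfrac12\nu_j\psi_j(1-\pi_j^2)=c_1\sigma_j,\qquad c_1\asymp1.\tag{S10}$$

Let $V$ take the values $\pm v_0$ for a unit vector $v_0$. We compare $f=0$ with $f=cAFv_0$. By (S10), both laws have zero total effect. Their NDEs, and hence their NIEs, differ in norm by $2cA\rho$. Their regressions differ by at least $cA/4$.

The two laws agree on the exposure and the draws. By (S10), the Kullback–Leibler divergence of one observation from the law with $f=0$ is at most
$$c^2A^2\,\mathbb E\{\mathbb E[F\mid X,S_1,\dots,S_m]^2\}\le Cc^2A^2\chi\le Cc^2/n .$$
Le Cam's two-point bound (Tsybakov, 2009) gives the claims, once we check that both laws lie in the model.

Write $L^{-t}$ for inverse powers on the range of $L$. The second inequality in (S8) gives $\|L^{-1/2}\pi\|\le\rho\ell^{-1/2}$. Since $\|\pi\|\le2\rho$, interpolation gives $\|L^{-\zeta}\pi\|\le2\rho\ell^{-\zeta}\le1$.

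Next let $g=g_0(M)+g_1\{X-\pi(M)\}$, where $g_0(\mu_j)=(K^{-1}\psi)_j/\nu_j$ and the constant $g_1$ makes $\mathbb E[Xg]=-\rho$. Then $Lg=F$, and $\|g\|\le C/\ell$ by (S8). Interpolation gives $\|L^{-\eta-1/2}F\|\le C\ell^{-\eta-1/2}$. So Assumption 2 holds for small $c$.

Finally, $L$ has rank at most $N+2$ and trace at most 3, so $\lambda_j\le3/j\le Bj^{-\alpha}$ for $j\le3$. Under (S9), the features lie within squared distance $(N+2)^{-\alpha}$ of a three-dimensional space. Hence $\lambda_j\le(N+2)^{-\alpha}$ for $j\ge4$, and Assumption 3 holds. ∎

We will apply the lemma with $d\mu_j=(1+t_jy)\,d\mu_*$, where $|t_j|\le1$, $|y|\le\delta\le1$, $\int y\,d\mu_*=0$, and $\sum_j\sigma_jt_j^i=0$ for $i<N$. The quantity $\chi$ is at most the total variation norm of $\sum_j\sigma_j\mu_j^{\otimes m}$. Expand the density of this signed measure in products of distinct $y(S_i)$, which are orthogonal under $\mu_*^{\otimes m}$. This gives
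$$\chi^2\le\sum_{i\ge N}\binom mi\delta^{2i}\le\sum_{i\ge N}(em\delta^2/N)^i .$$
Consequently,
$$\chi=0\ \text{ if }N>m,\qquad \chi\le e^{-N}\ \text{ if }m\delta^2\le cN.\tag{S11}$$

The *Chebyshev choice* is $t_j=\cos(j\pi/N)$ and $\sigma_j=(-1)^j/N$, with the two end weights halved. It has the required vanishing moments, and its nodes are $2/N^2$-separated. With $\psi_j=(-1)^j$, condition (S8) holds for
$$\ell=\min\{1,\lambda_{\min}(K)\}/(2N).\tag{S12}$$
For $N=1$, $\chi$ is at most the squared Hellinger distance between $\mu_0^{\otimes m}$ and $\mu_1^{\otimes m}$, so $\chi\le2m\delta^2$.

### S4 Proof of Theorem 2

**Upper bounds.** Under (2), $\varrho\le2n^{-\eta/(\eta+1)}$, so Theorem 1 applies for large $n$. For bounded $n$ the claims are trivial. Since $\sqrt{v/(n\epsilon)}\le\epsilon^{\eta+1/2}$, the two risks are at most $C(n^{-1/2}+\epsilon^{\theta/2})$ and $C\epsilon^{\eta+1/2}$.

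Proposition 1 with $\Lambda=0$ now gives parts 1–3. For $\beta=1/2$, use $v=b$ and
$$(v/n)^{1/(2\eta+2)}\le\max\{v,\ n^{-1/(2\eta+1)}\}.$$

In part 4, if $s$ exceeds the excluded value, then $m^{-\beta}=o\{(nm)^{-1/(2\eta+2)}\}$ and part 3 suffices. Otherwise take $\Lambda=c\log m$, with $c$ so small that $(v/n)^{1/(2\eta+2)}=o(b)$. Then $b\asymp(m\log n)^{-\beta}$.

**Lower bounds.** It suffices to obtain each term separately.

*(a) The terms in $n^{-1/2}$ and $nm$.* Take $N=1$. In Example 1, let $\mu_*$ be uniform on two points with different values of $\phi$, and let $y=\pm\delta$. In Example 2, let $\mu_*$ be uniform on $[0,1]$ and $y(s)=\delta(2s-1)$, with $\delta$ small.

In all cases $\|\tau(\mu_0)-\tau(\mu_1)\|\ge c\delta$. Since $\det K\ge\|\tau(\mu_0)-\tau(\mu_1)\|^2$ and $\operatorname{tr}K\le4$, we may take $\ell=c\delta^2$. A constant $\delta$ gives the bound $cn^{-1/2}$. The choice $\delta^2=c(nm)^{-1/(2\eta+2)}$ gives $(n\chi)^{-1/2}\ge c\delta^{2\eta+1}$, and hence the terms in $nm$.

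*(b) The term $r_n$.* Fix a law of $(X,M)$ from $\mathcal P_\alpha$ with $\lambda_j\asymp j^{-\alpha}$, and let $\phi_j$ be its eigenfunctions. With $J=\lceil n^{1/d_\alpha}\rceil$, consider
$$f=cn^{-1/2}\sum_{j\le J}\pm\phi_j\,v_0,\qquad V\in\{\pm v_0\}.$$
For small $c$, every such $f$ satisfies Assumption 2 and is bounded by $1/2$. Changing one sign costs divergence at most $Cc^2$ in the whole sample. Assouad's lemma gives risk at least $c\sqrt{J/n}\asymp r_n$, even if $M$ is observed. This is the bound of Caponnetto and De Vito (2007).

*(c) Example 1, Gauss kernel.* Use the two-point $\mu_*$ of (a) and the Chebyshev choice, with $N=m+1$ and $\delta=cN^{-\alpha}$. Then $\chi=0$ and (S9) holds.

Here $\kappa(\mu_i,\mu_j)=e^{-\gamma'(t_i-t_j)^2}$, with $\gamma'\asymp\delta^2$ and $\gamma'\le1/2$. Expanding the exponential gives
$$K\succeq\frac{(2\gamma')^N}{N!}\,\mathsf E\mathsf U\mathsf U^\top\mathsf E,\qquad \mathsf U=(t_j^i)_{0\le j,i\le N},\quad \mathsf E=\operatorname{diag}(e^{-\gamma't_j^2}).$$
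The entries of $\mathsf U^{-1}$ are coefficients of Lagrange polynomials, so they are at most $N^{2N}$ in absolute value. By (S12), $\ell\ge e^{-Cm\log m}$.

In the remaining cases, let $K_0=(\langle q_{\mu_i},q_{\mu_j}\rangle)$. The linear kernel has $K\succeq K_0$. For the Gaussian kernel, keeping only the linear term of the exponential gives
$$K\succeq2\gamma_G\,\mathsf EK_0\mathsf E,\qquad \mathsf E=\operatorname{diag}(e^{-\gamma_G\|q_{\mu_j}\|^2}).\tag{S13}$$

*(d) Example 2, $\beta=1/2$.* Use the Chebyshev choice with $N=\min(m+1,\lceil\log n\rceil)$ and $\delta=cm^{-1/2}N^{-\alpha}$. Let $\mu_j$ be Bernoulli with mean $z_j=(1+\delta t_j)/2$. Then (S9) holds, and $n\chi\le1$ by (S11).

Here $K_0=(\min(z_i,z_j))$. Put $z_{N+1}=0$. All gaps $z_i-z_{i+1}$ are at least $\delta/N^2$, so for every vector $x$,
$$x^\top K_0x=\sum_{i=0}^N(z_i-z_{i+1})\Big(\sum_{j\le i}x_j\Big)^2\ge\frac{\delta}{4N^2}\|x\|^2 .$$
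By (S12) and (S13), $\ell\ge cm^{-1/2}N^{-C}$ for both kernels.

*(e) Example 2, $\beta\ge1$.* The idea is that a small transfer of mass between the two tails translates the middle of the quantile function. This reverses the sign of a fine oscillation placed there.

Let $r=\lceil2\beta\rceil+1$, and set
$$N=\max\{r,\min(m+1,\lceil\log n\rceil)\},\qquad h=c\min\{(mN)^{-1/2},N^{-3-\alpha}\},\qquad I=\lfloor1/(10h)\rfloor .$$
Fix a nonzero smooth $\xi$, supported in $(-1/2,1/2)$, with $\int\xi(t)\,dt=\int t\xi(t)\,dt=0$. For a small fixed $c_2$, put
$$o(t)=c_2h^\beta\sum_{i=1}^I(-1)^i\,\xi\Big(\frac{t-0.4}h-i\Big),\qquad o_j=o(\cdot-jh).$$
Then $\|o\|^2\asymp h^{2\beta}$, and $\|o\|_{C^\beta}$ and $\|o'\|_\infty$ are at most $1/2$.

Let $\mu_*$ have quantile function $\mathrm{id}+o$. Fix a smooth $H$, compactly supported in $(0,1)$ and equal to 1 on $[1/4,3/4]$. Define
$$d\mu_j=(1+jhH')\,d\mu_*,\qquad \sigma_j=(-1)^j\binom Nj2^{-N}.$$
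This has the form required for (S11), with $t_j=j/N$ and $\delta\le CNh$. Hence $n\chi\le1$.

Let $Q_s$ be the inverse of $\mathrm{id}+sH$. The distribution function of $\mu_j$ is that of $\mu_*$ plus $jhH$, so
$$q_{\mu_j}=Q_{jh}+o_j .$$
For small $c$, it follows that $\mu_j\in\Omega_M$ and that (S9) holds.

Let $e_1,\dots,e_{I+N}$ be the signed bumps $(-1)^i\xi((t-0.4)/h-i)$, normalized in $L^2$. They are orthonormal. They are also orthogonal to every $Q_{jh}$, which is affine on their supports. Moreover,
$$o_j=(-1)^j\frac{\|o\|}{\sqrt I}\sum_{i=j+1}^{j+I}e_i,\qquad \langle o_i,o_j\rangle=(-1)^{i+j}\|o\|^2\{1+O(Nh)\}.\tag{S14}$$

The linear kernel equals $\langle Q_{ih},Q_{jh}\rangle+\langle o_i,o_j\rangle$. The Gaussian kernel equals
$$\exp\{-\gamma_G\|Q_{ih}-Q_{jh}\|^2-2\gamma_G\|o\|^2\}\,\exp\{2\gamma_G\langle o_i,o_j\rangle\},$$
and its first factor is $1+O(Nh)$. In both cases, therefore,
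$$K_{ij}=k_1(ih,jh)+(-1)^{i+j}A_1\{1+O(Nh)\}.$$
Here $A_1$ is $\|o\|^2$ or $2\gamma_G\|o\|^2$, and $k_1$ has uniformly bounded derivatives up to order $r$.

Summing against $\sigma$ takes a normalized finite difference of order $N\ge r$. Hence $\sum_j\sigma_jk_1(ih,jh)=O(h^r)=O(A_1h)$. So $\psi=K\sigma/A_1$ satisfies $\psi_j=(-1)^j\{1+O(Nh)\}$, and the first sum in (S8) equals $A_1^{-2}$.

For the second inequality in (S8), let $z_0,\dots,z_N$ be any numbers of the form $1+O(Nh)$, and put
$$p=\frac{z_0}{\|o\|\sqrt I}\sum_{i=1}^{I+N}e_i+\frac{\sqrt I}{\|o\|}\sum_{j=1}^N(z_j-z_{j-1})\,e_{I+j}.$$
By (S14) and $N\le I$,
$$\langle p,q_{\mu_j}\rangle=(-1)^jz_j,\qquad \|p\|^2\le C(1+N^3h)/\|o\|^2\le C/A_1 .$$
The $o_j$ are linearly independent, so $K_0$ is invertible. Thus the vector $x=((-1)^jz_j)_j$ satisfies $x^\top K_0^{-1}x\le C/A_1$.

The vector $1/\psi$ has this form. Up to a bounded common factor, so does $\mathsf E^{-1}(1/\psi)$, with $\mathsf E$ as in (S13). Hence (S8) holds for both kernels with $\ell\asymp h^{2\beta}$.

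We always have $h^{2\beta}\ge cm^{-\beta}N^{-C}$, which completes part 3. Under the conditions of part 4, $h^{2\beta}\asymp(m\log n)^{-\beta}$. ∎

### S5 Proof of Proposition 2

Code two points with different values of $\phi$ as $\pm1$. Let $X$ and $\xi$ be independent uniform signs, and let $M$ be the law on these points with mean $\delta\xi$, where $\delta^2=1/(4m)$. Take $V\in\{\pm v_0\}$ and $f=A\xi v_0$ with $A=c\delta^{2\eta+1}$. The proof of Lemma S1, with $N=1$ and $\rho=0$, places this law in $\mathcal P_\alpha$.

Let $\bar S$ be the mean of the coded draws, and let $\varsigma^2=\mathbb E\bar S^2\ge4\delta^2$. The variables $1,X,\bar S/\varsigma$ are orthonormal with bounded fourth moments, so their empirical Gram matrix tends to the identity. The least squares projection of the outcomes on them has empirical norm $A\delta/\varsigma+o_P(A)$, because $nA^2\to\infty$.

Every ridge fit is a contraction of this projection. Its slope $\hat s$ on $\bar S$ therefore satisfies
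$$|\hat s|\,\delta\le A\delta^2/\varsigma^2+o_P(A)\le A/4+o_P(A),$$
uniformly in the penalty. Its $L^2$ error is at least $|A-\hat s\delta|$, which exceeds $A/2$ with probability tending to one. ∎

### S6 Proof of Theorem 3

By (2), $v\le v\epsilon^{2\zeta-1}\le n\epsilon^\theta\to0$. Hence (S5) shows that $\langle Z,w\rangle\to\omega$ in $L^2$ and that $\vartheta=O(1)$. Also $e\to0$ in $L^2$, and $W$, $e$ and $\omega$ are bounded. It follows that
$$G_1w=\mathbb E_n[\omega W]+o_P(n^{-1/2}),\qquad G_2w=o_P(n^{-1/2}).$$
The same holds for $2\epsilon$, and the terms in (S4) and (S7) are $o(n^{-1/2})$. This proves the expansion for the NDE before projection.

If $\|\mathrm{NDE}\|<2$, the projection is inactive with probability tending to one. If $\|\mathrm{NDE}\|=2$, then $\|f\|=1$ and $W=0$ almost surely, and projection can only reduce the error. The expansion therefore holds in both cases. Subtracting it from the usual expansion of $\widehat{\rm TE}$ gives the expansion for the NIE. The central limit theorem in $\mathcal H$ gives normality.

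By (S5) and (S6), $\mathbb E_n(\hat\omega-\omega)^2=o_P(1)$. Apply (S6) to the images of an orthonormal basis of $\mathcal H$ under $(G_1+G_2)^*$. This yields
$$\mathbb E_n\|(\hat\Theta_\epsilon-\Theta_\epsilon)Z^\circ\|^2\le(2+4\hat v/\epsilon)\|(G_1+G_2)R^{1/2}\|_{HS}^2=O_P(\varrho).$$
Thus $\mathbb E_n\|\hat W-W\|^2=o_P(1)$. As $\hat W$ and $\omega$ are bounded, $\mathbb E_n\|\hat\varphi-\varphi\|^2=o_P(1)$. Cauchy–Schwarz and the law of large numbers then give $\hat\Gamma\to\Gamma$ in trace norm.

The eigenvalues consequently converge in $\ell^1$, so the weighted chi-square laws converge. When $\Gamma\ne0$, the limit has a continuous distribution function that is strictly increasing on $(0,\infty)$. Its quantiles therefore converge, and the coverage statement follows. ∎
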